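# On worst-case convergence rates of weighted average fast block Kaczmarz methods for consistent linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted average fast block Kaczmarz (WAFBK) methods of Li and Shao select the rows whose squared distance from the iterate is at least $\theta$ times a weighted mean. For consistent systems without zero rows, we improve their convergence theorem for all four weights and study the worst case under a bound $\kappa>1$ on the condition number. For the non-uniform weights and $0<\theta<1$, we obtain a convergence factor that is independent of the matrix size and smaller than the one given by the sharp theory of inexact steepest descent. For $0<\theta\le 1/2$ and $\kappa\ge4$, we determine the worst-case asymptotic factor of this method exactly. For $1/2<\theta<1$, we determine its distance from 1 within 5%. For the residual and distance weights, with $m$ rows of equal norm and fixed $0<\theta<1$ and $\kappa\ge2$, the worst-case asymptotic factor is $1-(1+o(1))\kappa^{-2}\sqrt{(1-\theta)/(\theta m)}$ as $m\to\infty$.

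**Keywords:** Consistent systems, Block Kaczmarz method, Weighted average, Worst-case convergence rate

## 1 Introduction

Row projection methods are a standard tool for the large linear systems of tomography and data analysis. We consider a consistent system

$$Ax=b, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has no zero row, and seek its least-norm solution $x_*=A^\dagger b$. The method of Kaczmarz [7] projects onto one equation at a time. Strohmer and Vershynin [12] proved a linear rate for a random choice of the equation, and Bai and Wu [1] restricted that choice to equations with large residuals.

Block methods, studied by Elfving [6] and by Needell and Tropp [11], treat several equations at once by means of a pseudoinverse. Necoara [10] analyzed averaged steps that avoid it. The fast deterministic block Kaczmarz (FDBK) method of Chen and Huang [3] and the fast greedy block Kaczmarz (FGBK) method of Xiao et al. [13] combine such steps with a threshold built from the largest distance to a hyperplane.

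Li and Shao [8] used a weighted mean in the threshold instead. Their four weights give the methods WAFBK_U, WAFBK_NU, WAFBK_R and WAFBK_D. Their main theorem states that

$$\|x_{k+1}-x_*\|_2^2\le\Big(1-\vartheta\,\frac{\sigma_{\min}^2(A)}{\|A\|_F^2}\,\frac{\|A_{\mathcal I_k}\|_F^2}{\sigma_{\max}^2(A_{\mathcal I_k})}\Big)\|x_k-x_*\|_2^2, \tag{1.2}$$

with $\vartheta=\theta$ for NU and R, and $\vartheta=\theta/m$ for U and D. We know of no sharper published estimate for these methods. The bound involves the unknown block $\mathcal I_k$. For a block of one row, the relative decrease it guarantees is at most $1/\operatorname{rank}(A)$.

The closest general theory is that of inexact steepest descent. For $\kappa>1$ put

$$\Phi(\gamma)=\frac{\kappa^2(1+\gamma)-(1-\gamma)}{\kappa^2(1+\gamma)+(1-\gamma)}=\frac{q+\gamma}{1+q\gamma},\qquad q=\frac{\kappa^2-1}{\kappa^2+1}.$$

Consider exact line search on a smooth strongly convex function of condition number $\kappa^2$, along a direction within relative error $\gamma$ of the negative gradient. De Klerk et al. [4, Theorem 5.1 and Example 5.2] showed that the objective gap contracts by $\Phi(\gamma)^2$, and that equality can hold at every step. A WAFBK step is an exact line search for $y\mapsto\frac12\|A^Ty-x_*\|_2^2$, and we shall see that its relative error is at most $\sqrt\theta$ for the NU weights. For full row rank, [4] therefore yields the factor $\Phi(\sqrt\theta)$ for the error norm.

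In this paper we improve on both estimates.

- Theorem 1 replaces $\vartheta$ in (1.2) by 1 for all four weights, and adds bounds that need no knowledge of the block.
- Theorem 2 gives WAFBK_NU a factor strictly below $\Phi(\sqrt\theta)$ for all $0<\theta<1$. For $0<\theta\le1/2$ and $\kappa\ge4$, Theorem 4 shows that our factor is the best possible. At $\theta=1/2$, a value used in many experiments of [8], it equals
$$\frac{(2\sqrt5-1)\kappa^2-1}{(2\sqrt5-1)\kappa^2+1}.$$
- Theorems 3 and 5 determine the worst case of WAFBK_R and WAFBK_D as $m\to\infty$, including the leading constant, for rows of equal norm, $0<\theta<1$ and $\kappa\ge2$.

Theorems 2 and 3 use the dependence between consecutive iterations. For the exact factor, we combine a potential for the individual residual entries with a refinement of the generalized Wielandt inequality [2, 9].

Section 2 recalls the methods and proves the upper bounds. Section 3 constructs the slow examples and discusses the parameter $\theta$. Section 4 concludes.

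We write $A^{(i)}$ for a row of $A$, $A_{\mathcal I}$ for a row submatrix, $y^{(i)}$ for an entry of a vector, $e_i$ for a coordinate vector and $\mathcal R(A)$ for the range. From now on $\|\cdot\|$ is the Euclidean norm. The extreme nonzero singular values are $\sigma_{\max}(A)$ and $\sigma_{\min}(A)$, and their ratio is $\kappa(A)$. Throughout, $\kappa>1$ and $\kappa\ge\kappa(A)$. Finally,

$$\nu_i=\|A^{(i)}\|^2,\qquad \chi=\nu_{\max}/\nu_{\min},\qquad \tilde m=\|A\|_F^2/\nu_{\min}.$$

Rows of equal norm give $\chi=1$ and $\tilde m=m$.

## 2 Convergence of the weighted average fast block Kaczmarz method

We first recall the method of [8]. Let $r_k=b-Ax_k$ and $d_k^{(i)}=|r_k^{(i)}|/\sqrt{\nu_i}$.

**Method 1** The WAFBK method

Input: $A$, $b$, $x_0\in\mathcal R(A^T)$, $\theta\in[0,1]$. For $k=0,1,\dots$, while $r_k\ne0$:

1. Compute $\varepsilon_k=\theta\sum_i\omega_i^k(d_k^{(i)})^2$.
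2. Set $\mathcal I_k=\{i:(d_k^{(i)})^2\ge\varepsilon_k\}$ and $\xi_k=\sum_{i\in\mathcal I_k}r_k^{(i)}e_i$.
3. Update $x_{k+1}=x_k+\dfrac{\xi_k^Tr_k}{\|A^T\xi_k\|^2}A^T\xi_k$.

The weights $\omega_i^k$ sum to 1 and are proportional to

- $1$ in WAFBK_U (uniform),
- $\nu_i$ in WAFBK_NU (non-uniform),
- $(r_k^{(i)})^2$ in WAFBK_R (residual),
- $(d_k^{(i)})^2$ in WAFBK_D (distance).

For rows of equal norm, U coincides with NU and D coincides with R. If the iteration stops, we set all later iterates equal to $x_*$. In proving a bound for $x_N$, we may thus assume that $r_0,\dots,r_N$ are nonzero.

The analysis rests on two remarks and three lemmas.

**Remark 2.1.** Put $z_k=x_*-x_k\in\mathcal R(A^T)$, so that $r_k=Az_k$. Every row of largest distance is selected. Hence $(A^T\xi_k)^Tz_k=\|\xi_k\|^2>0$, and the step is well defined. The vector $z_{k+1}$ is the orthogonal projection of $z_k$ onto $(A^T\xi_k)^\perp$. Therefore $\xi_k^Tr_{k+1}=0$ and

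$$\rho_k:=\frac{\|z_{k+1}\|}{\|z_k\|}=\frac{z_k^Tz_{k+1}}{\|z_k\|\,\|z_{k+1}\|}. \tag{2.1}$$

Define

$$u_k=\frac{r_k}{\|r_k\|},\qquad \eta_k=\frac{r_k-\xi_k}{\|r_k\|},\qquad \beta_k=\frac{\|\xi_k\|^2}{\|r_k\|^2},\qquad \gamma_k=u_k^Tu_{k+1}.$$

Then

$$\gamma_k=\eta_k^Tu_{k+1},\qquad |\gamma_k|\le\|\eta_k\|=\sqrt{1-\beta_k}<1. \tag{2.2}$$

We also use $v_k=(u_k+u_{k+1})/2$, $h_k=(1-\gamma_k)/2$ and $H_k=1-h_k=\|v_k\|^2$.

**Remark 2.2.** For WAFBK_NU, the thresholds for the normalized residual do not depend on $k$:

$$i\in\mathcal I_k\iff|u_k^{(i)}|\ge t_i,\qquad t_i=\sqrt{\theta\nu_i}/\|A\|_F,\qquad \sum_it_i^2=\theta. \tag{2.3}$$

In particular, $|\gamma_k|\le\|\eta_k\|\le\sqrt\theta$.

The last assertion of the next lemma is a form of the generalized Wielandt inequality [2, 9]. The other assertions will show that two consecutive steps can both be nearly extremal only if $v_k$ is close to $v_{k+1}$.

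**Lemma 2.1.** There are numbers $Z_k\in[0,\sqrt{H_k}]$ and $\Omega_k\in[0,1]$, and vectors $w_k\in\mathbb R^m$, such that

$$T_k:=\frac{1-\rho_k}{1+\rho_k}\ge\frac{h_k+(\kappa^2-1)Z_k^2\Omega_k}{H_k+(\kappa^2-1)Z_k^2} \tag{2.4}$$

and, for every $Y\ge0$,

$$\|v_k-Yw_k\|^2\le H_k-2YZ_k+Y^2+\Omega_k,\qquad \|w_k-w_{k+1}\|^2\le2(\Omega_k+\Omega_{k+1}). \tag{2.5}$$

In particular, $\rho_k\le\Phi(\gamma_k)$.

*Proof.* On $\mathcal R(A)$, the operator $M=\sigma_{\max}^2(A)(AA^T)^\dagger$ has its spectrum in $[1,\kappa^2]$. On that space we can write $M=I+(\kappa^2-1)C^2$ with $C$ symmetric and $\|C\|\le1$. Write $Cu_k=\pi_kp_k$, where $\pi_k\ge0$ and $p_k\in\mathcal R(A)$ is a unit vector. Set

$$\bar p_k=\frac{p_k+p_{k+1}}2,\quad \Omega_k=\frac{\|p_k-p_{k+1}\|^2}4,\quad Z_k^2=\pi_k\pi_{k+1}(1-\Omega_k),\quad w_k=C\bar p_k.$$

Then $\|w_k\|^2\le\|\bar p_k\|^2=1-\Omega_k$ and

$$v_k^Tw_k=\tfrac12(\pi_k+\pi_{k+1})(1-\Omega_k)\ge Z_k\sqrt{1-\Omega_k}.$$

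The Cauchy–Schwarz inequality gives $Z_k\le\|v_k\|$ if $\Omega_k<1$, and $Z_k=0$ otherwise. Moreover,

$$\|v_k-Yw_k\|^2\le H_k-(2YZ_k-Y^2)(1-\Omega_k).$$

Since $2YZ_k-Y^2\le Z_k^2\le1$, the first bound in (2.5) follows. The second follows from $\|w_k-w_{k+1}\|\le\frac12\|p_k-p_{k+2}\|\le\sqrt{\Omega_k}+\sqrt{\Omega_{k+1}}$.

We have $r_j^TMr_k=\sigma_{\max}^2(A)z_j^Tz_k$. With $P=(\kappa^2-1)\pi_k\pi_{k+1}$, equation (2.1) therefore gives

$$0\le\rho_k=\frac{\gamma_k+P(1-2\Omega_k)}{\sqrt{1+(\kappa^2-1)\pi_k^2}\,\sqrt{1+(\kappa^2-1)\pi_{k+1}^2}}\le\frac{\gamma_k+P(1-2\Omega_k)}{1+P}.$$

Thus $T_k\ge(h_k+P\Omega_k)/(H_k+P(1-\Omega_k))$, which implies (2.4). Finally, $Z_k^2\le H_k$ gives $T_k\ge h_k/(\kappa^2H_k)$, and this is equivalent to $\rho_k\le\Phi(\gamma_k)$. □

The second lemma concerns three consecutive values of one residual entry.

**Lemma 2.2.** Let $t>0$ and $c\ge3+\sqrt5$. For $|y|<t$ put $\eta(y)=y$ and $\phi(y)=2ct(t-|y|)$. For $|y|\ge t$ put $\eta(y)=0$ and $\phi(y)=2ct|y|$. Define

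$$F(y,x)=(x+y)^2+c(c-2)t^2-4c\,\eta(y)x+\phi(x)-\phi(y).$$

Then $F\ge-4ct^2$. If $F(w,y)<0$, then for every real $x$,

$$F(w,y)+F(y,x)+\tfrac{27}{40}(w-x)^2\ge0. \tag{2.6}$$

*Proof.* By homogeneity, take $t=1$. Note that $c^2-6c+4\ge0$ and $F(-y,-x)=F(y,x)$. Write $s=x+y$. For $y\ge0$ there are four cases.

(a) If $y\ge1$, then $F(y,x)=(s-c)^2+\psi(x)$, where $\psi(x)=\phi(x)+2c(x-1)$. Here $\psi(x)\ge0$ for $x\ge0$, $\psi(x)=4cx$ for $-1<x<0$, and $\psi(x)=-2c$ for $x\le-1$.

(b) If $0\le y<1\le x$, then $F(y,x)=(s-c)^2+4c(x-1)(1-y)\ge0$.

(c) If $x,y\in[0,1)$, then $F(y,x)=s^2+c^2-2c+2c(y-x)-4cxy$. This polynomial decreases in $x$ on $[0,1]$, so
$$F(y,x)\ge(1+y)^2+c^2-4c-2cy\ge c^2-6c+4\ge0.$$

(d) If $x<0\le y<1$, then
$$F(y,x)-4cy=s^2+c(c-4)+\big[\phi(x)-2cy(1-2|x|)\big]\ge0,$$
because the bracket is nonnegative.

These cases prove $F\ge-4c$. They also show that $F(w,y)<0$ requires $|w|\ge1$ and $wy<0$. By symmetry, assume $w\le-1$ and $y>0$. Then $F(w,y)=(|w|-y-c)^2+\psi(-y)$, and the Cauchy–Schwarz inequality gives

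$$(|w|-y-c)^2+\tfrac{27}{40}(|w|+x)^2\ge\tfrac{27}{67}(c+s)^2.$$

It remains to prove

$$\tfrac{27}{67}(c+s)^2+F(y,x)+\psi(-y)\ge0. \tag{2.7}$$

If $y\ge1$, then by (a) the left side is at least

$$\tfrac{27}{67}(c+s)^2+(s-c)^2-6c\ge\tfrac{54}{47}c^2-6c\ge0,$$

since $c>47/9$.

Now let $0<y<1$, so that $\psi(-y)=-4cy$. For $x<0$, (2.7) follows from (d). In the other two cases we use $\frac{27}{67}>\frac25$ and $\frac25(c+2)^2\ge4c$. For $x\ge1$, (2.7) follows from (b) and

$$(c+s)^2\ge(c+2y)^2=y(c+2)^2+(1-y)(c^2-4y)\ge y(c+2)^2.$$

For $0\le x<1$, the formula in (c) and $4xy\le s^2$ bound the left side of (2.7) from below by

$$\tfrac25(c+s)^2+c^2-2c-2cs-(c-1)s^2.$$

This function is concave on $0\le s\le2$. It is positive at $s=0$ and at least $c^2-6c+4\ge0$ at $s=2$. □

The third lemma will allow the gain in (2.4) to compensate for the last term of (2.6).

**Lemma 2.3.** Let $0.146\le h<1$, $0.223\le h_*\le\frac12$, $H=1-h$, $Y=\sqrt{1-h_*}$, $0\le Z\le\sqrt H$ and $\Omega\ge0$. Put

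$$Q=\frac{H+15Z^2}{16},\qquad S=Y^4\,\frac{h+15Z^2\Omega}{Q}-h+h_*^2.$$

(1) If $Q\le H/3$, then $S\ge1/7$.

(2) If $Q>H/3$, then $S\ge0.15\,(H-2YZ+Y^2+\Omega)+6Y^2\Omega$.

*Proof.* (1) Here $S\ge(3h/H)(1-h_*)^2+h_*^2-h$. If $h>1/2$, then $3Y^4/H\ge3/2$, so $S\ge h/2>1/7$. If $h\le1/2$, minimization over all real $h_*$ gives $S\ge2h(1-h)/(1+2h)$. This is at least $1/7$, because $14h^2-12h+1<0$ on $[0.146,0.5]$.

(2) Put $g=h-h_*$, $\delta=H-Q\in[0,2Q)$ and $G=|g+\delta|/\sqrt Q$. Then $Z^2=Q-\delta/15>\frac{13}{15}Q$. Since $Y^2\ge1/2$, the coefficient of $\Omega$ in $S$ is at least $13Y^4\ge6Y^2+0.15$. It is therefore enough to treat $\Omega=0$. In that case, $Y^2-Q=g+\delta$ yields the identity

$$S=g^2+h\delta+hG^2.$$

We have $Y+Z\ge\max\{1.6\sqrt Q,\,0.7\}$ and $Y^2-Z^2=\frac{16}{15}(g+\delta)-\frac1{15}g$. Hence $|Y-Z|\le\frac23G+\frac1{10}|g|$, and so $(Y-Z)^2\le\frac23G^2+0.03g^2$. As $H-Z^2=\frac{16}{15}\delta$, we obtain

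$$0.15\,(H-2YZ+Y^2)\le0.16\,\delta+0.1\,G^2+0.01\,g^2.$$

It thus suffices to show that $(0.16-h)\delta\le0.046\,G^2+0.99\,g^2$. This is clear for $h\ge0.16$. Otherwise $0.16-h\le0.014$ and $|g|\ge0.063+(0.16-h)$, so $0.16-h\le|g|/5$. Since $\delta\le G+|g|$,

$$(0.16-h)\delta\le0.2|g|G+0.2g^2\le0.04\,G^2+0.45\,g^2.\qquad\square$$

We begin with a single step. The first inequality below is the usual projection estimate [3, 8, 13]. The improvement comes from bounding the selected share $\beta_k$ of the residual, in the spirit of Dörfler's bulk criterion [5].

**Theorem 1.** For $\theta\in[0,1]$, each of the four methods converges to $x_*$ and satisfies

$$\|x_{k+1}-x_*\|^2\le\Big(1-\beta_k\frac{\sigma_{\min}^2(A)}{\sigma_{\max}^2(A_{\mathcal I_k})}\Big)\|x_k-x_*\|^2\le\Big(1-\frac{\beta_k}{\kappa^2}\Big)\|x_k-x_*\|^2,$$

where $\beta_k\ge\tau_k:=\|A_{\mathcal I_k}\|_F^2/\|A\|_F^2$. In addition:

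(1) For WAFBK_U, $\beta_k\ge(1-\theta)/\chi$.

(2) For WAFBK_NU, $\beta_k\ge1-\theta+\theta\tau_k$.

(3) For WAFBK_R, $\beta_k\ge\sqrt{(1-\theta)/\tilde m}$.

(4) For WAFBK_D, $\beta_k\ge\chi^{-1}\sqrt{(1-\theta)/m}$.

*Proof.* By Remark 2.1, $\|z_{k+1}\|^2=\|z_k\|^2-\|\xi_k\|^4/\|A^T\xi_k\|^2$. The error estimate follows from $\|A^T\xi_k\|\le\sigma_{\max}(A_{\mathcal I_k})\|\xi_k\|$ and $\|r_k\|\ge\sigma_{\min}(A)\|z_k\|$.

We now omit $k$ and write $r_i,d_i$ for the entries. The set $\mathcal I$ consists of the rows with the largest distances. The $\nu$-weighted mean of $d_i^2$ over $\mathcal I$ is therefore at least its mean over all rows, which says that $\beta\ge\tau$. Since $\tau/\sigma_{\max}^2(A_{\mathcal I})\ge1/\|A\|_F^2$, convergence follows.

For any weights, $\sum_{i\notin\mathcal I}\omega_id_i^2\le\varepsilon$, so

$$\sum_{i\in\mathcal I}\omega_id_i^2\ge(1-\theta)\sum_i\omega_id_i^2. \tag{2.8}$$

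(1) By (2.8), $\|\xi\|^2/\nu_{\min}\ge\sum_{\mathcal I}d_i^2\ge(1-\theta)\sum_id_i^2\ge(1-\theta)\|r\|^2/\nu_{\max}$.

(2) By (2.3), $1-\beta\le\sum_{i\notin\mathcal I}t_i^2=\theta(1-\tau)$.

(3) By (2.8) and the Cauchy–Schwarz inequality,
$$\frac{\|\xi\|^4}{\nu_{\min}}\ge\sum_{\mathcal I}\frac{r_i^4}{\nu_i}\ge(1-\theta)\sum_i\frac{r_i^4}{\nu_i}\ge(1-\theta)\frac{\|r\|^4}{\|A\|_F^2}.$$

(4) Likewise, $(\sum_{\mathcal I}d_i^2)^2\ge\sum_{\mathcal I}d_i^4\ge(1-\theta)(\sum_id_i^2)^2/m$. Take square roots and proceed as in (1). □

For the main result, define for $0<\theta<1$

$$\bar\gamma=\begin{cases}\frac12\sqrt{\theta(2-\theta)},&\theta\le1-\frac{\sqrt3}2,\\[2pt] 1-\frac{\sqrt3}2(1-\theta),&\text{otherwise},\end{cases}\qquad
\gamma_*=\begin{cases}\frac14\big(\sqrt{\theta(8-3\theta)}-\theta\big),&\theta\le\frac2{12+5\sqrt5},\\[2pt] 1-\frac2{\sqrt5}(1-\theta),&\text{otherwise}.\end{cases}$$

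Substitution shows that

$$\bar\gamma=\frac{2+(\bar a^2-1)\theta}{4\bar a},\qquad \bar a=\max\big\{2+\sqrt3,\ \sqrt{2/\theta-1}\big\}, \tag{2.9}$$

$$\gamma_*=\frac{2+(a^2-1)\theta}{4a+2},\qquad a=\max\big\{2+\sqrt5,\ \tfrac12\big(\sqrt{8/\theta-3}-1\big)\big\}. \tag{2.10}$$

**Theorem 2.** For every $N\ge0$, the WAFBK_NU iterates satisfy the following estimates.

(1) If $0<\theta<1$, then
$$\|x_N-x_*\|\le3\,\Phi(\bar\gamma)^N\|x_0-x_*\|.$$

(2) If $0<\theta\le1/2$ and $\kappa\ge4$, then
$$\|x_N-x_*\|\le2\,\Phi(\gamma_*)^N\|x_0-x_*\|.$$

*Proof.* (1) Fix a row $i$ and put $E(y)=(2y^2+(\bar a^2-1)t_i^2)/(4\bar a)$. For $|y|<t_i$ and any $x$,

$$E(y)-|y|t_i\ge\frac{(\bar a^2-4\bar a+1)t_i^2}{4\bar a}\ge0,\qquad E(y)+E(x)\ge\frac{x^2+\bar a^2y^2}{2\bar a}\ge|xy|.$$

Consider the term $\eta_k^{(i)}u_{k+1}^{(i)}$. It vanishes if $i\in\mathcal I_k$, and it is at most $E(u_k^{(i)})$ if $i\notin\mathcal I_k\cup\mathcal I_{k+1}$. If $i\in\mathcal I_{k+1}\setminus\mathcal I_k$, it is at most $E(u_k^{(i)})+E(u_{k+1}^{(i)})$, and the next term vanishes. Thus each $E(u_k^{(i)})$ is used at most once. Summing over $k$ and $i$, and using (2.2), (2.3) and (2.9), we get

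$$\sum_{k=0}^{N-1}\gamma_k\le(N+1)\bar\gamma.$$

By Lemma 2.1, $0<\rho_k\le\Phi(\gamma_k)$. The function $\ln\Phi$ is increasing and concave on $(-q,1]$. Its slope at $\bar\gamma$ is $(1-q^2)/((q+\bar\gamma)(1+q\bar\gamma))\le1/\bar\gamma$. The tangent line at $\bar\gamma$ gives $\sum_{k<N}\ln\rho_k\le N\ln\Phi(\bar\gamma)+1$, which proves (1).

(2) Put $h_*=(1-\gamma_*)/2$, $Y=\sqrt{1-h_*}$ and $c=a+1$. As $\theta\le1/2$, we have $0<\gamma_*\le1-1/\sqrt5$ and $\gamma_k\le1/\sqrt2$. Hence $h_*$ and all $h_k$ lie in the ranges of Lemma 2.3.

*Step 1: summing over the entries.* Let $F_i,\phi_i$ be the functions of Lemma 2.2 for $t=t_i$. Put

$$F_{k,i}=F_i(u_k^{(i)},u_{k+1}^{(i)}),\qquad \Psi_k=\sum_i\phi_i(u_k^{(i)}).$$

Then $0\le\Psi_k\le2c(\theta+\sqrt\theta)$. By (2.2), (2.3) and (2.10),

$$\begin{aligned}\sum_iF_{k,i}&=2+2\gamma_k+c(c-2)\theta-4c\gamma_k+\Psi_{k+1}-\Psi_k\\&=(8c-4)(h_k-h_*)+\Psi_{k+1}-\Psi_k.\end{aligned}$$

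We construct sets of rows $D_0,\dots,D_{N-2}$, initially empty. For each $i$, scan the indices $0,\dots,N-1$ in increasing order. If $F_{k,i}<0$ and $k\le N-2$, put $i$ into $D_k$, pair $F_{k,i}$ with $F_{k+1,i}$, and move to $k+2$. Otherwise move to $k+1$. By construction,

$$D_k\cap D_{k+1}=\emptyset. \tag{2.11}$$

Let $P_k$ be the coordinate projection onto $D_k$. Apply (2.6) to each pair, noting that $u_k-u_{k+2}=2(v_k-v_{k+1})$. The only unpaired term that can be negative is $F_{N-1,i}\ge-4ct_i^2$. Hence

$$(8c-4)\sum_{k=0}^{N-1}(h_k-h_*)+2.7\sum_{k=0}^{N-2}\|P_k(v_k-v_{k+1})\|^2\ge-2c(3\theta+\sqrt\theta)\ge-(8c-4).$$

Since $8c-4\ge20+8\sqrt5>14\cdot2.7$, it follows that

$$\sum_{k=0}^{N-1}(h_k-h_*)+\sum_{k=0}^{N-2}R_k\ge-1,\qquad R_k:=\tfrac1{14}\|P_k(v_k-v_{k+1})\|^2. \tag{2.12}$$

*Step 2: bounding the terms $R_k$.* Let $Q_k,S_k$ be the quantities of Lemma 2.3 for the numbers $h_k,Z_k,\Omega_k$ of Lemma 2.1. Call $k$ regular if $Q_k>H_k/3$.

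We always have $R_k\le1/14$. If $k$ or $k+1$ is not regular, assign all of $R_k$ to one such index. If both are regular, split $v_k-v_{k+1}$ at $Yw_k$ and $Yw_{k+1}$. The Cauchy–Schwarz inequality with $\frac{10}3+\frac13+\frac{10}3=7$, together with (2.5), gives

$$R_k\le\sum_{j=k}^{k+1}\Big(0.15\,\|P_k(v_j-Yw_j)\|^2+3Y^2\Omega_j\Big).$$

Assign the $j$th summand to the index $j$.

An index that is not regular receives at most $1/7$. By (2.11), a regular index $j$ receives at most $0.15\|v_j-Yw_j\|^2+6Y^2\Omega_j$. By (2.5) and Lemma 2.3, every index $j$ thus receives at most $S_j$. Now (2.12) gives

$$\sum_{k=0}^{N-1}(h_k-h_*+S_k)\ge-1. \tag{2.13}$$

*Step 3: returning to the error.* Since $\kappa^2\ge16$ and $Z_k^2\le H_k$, inequality (2.4) yields

$$\kappa^2T_k\ge\frac{h_k+(\kappa^2-1)Z_k^2\Omega_k}{Z_k^2+(H_k-Z_k^2)/\kappa^2}\ge\frac{h_k+15Z_k^2\Omega_k}{Q_k}.$$

Put $T_*=h_*/(\kappa^2Y^2)\le1/16$. Then $h_k-h_*+S_k\le Y^4\kappa^2(T_k-T_*)$. As $Y^4\kappa^2\ge4$, (2.13) implies $\sum_{k<N}(T_k-T_*)\ge-1/4$.

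The function $T\mapsto\ln\frac{1-T}{1+T}$ is decreasing and concave on $[0,1)$. It takes the values $\ln\rho_k$ at $T_k$ and $\ln\Phi(\gamma_*)$ at $T_*$. Its tangent line at $T_*$ gives

$$\sum_{k<N}\ln\rho_k\le N\ln\Phi(\gamma_*)+\frac1{2(1-T_*^2)}<N\ln\Phi(\gamma_*)+\ln2.\qquad\square$$

For the residual weights the thresholds change with $k$, and we use a different potential.

**Theorem 3.** Let $0<\theta<1$, and put $\alpha=\sqrt{(1-\theta)/(\theta\tilde m)}$ and $\zeta=\alpha-3\alpha^2-3\sqrt{\alpha/\tilde m}$. The WAFBK_R iterates satisfy

$$\|x_N-x_*\|\le2\exp(-N\zeta/\kappa^2)\,\|x_0-x_*\|,\qquad N\ge0.$$

*Proof.* Multiplying (1.1) by a constant, we may assume $\nu_{\min}=1$. Put

$$\ell_k=\theta\sum_i\frac{(u_k^{(i)})^4}{\nu_i},\qquad \mu_k=\max_i\frac{(u_k^{(i)})^2}{\nu_i},\qquad \hat\mu_k=\min\{\mu_k,\alpha\}.$$

Unselected rows satisfy $(u_k^{(i)})^2<\ell_k\nu_i$, and a row attaining $\mu_k$ is selected. Therefore

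$$\mu_k\le\beta_k,\qquad 1-\beta_k\le\ell_k\tilde m,\qquad \ell_k/\theta\le\mu_k\beta_k+\ell_k.$$

The last inequality says that $\alpha^2\tilde m\ell_k\le\mu_k\beta_k$. Consequently,

$$\ell_k\le\frac{\beta_k^2}{\alpha^2\tilde m},\qquad \hat\mu_k\beta_k\ge\alpha^2(1-\beta_k). \tag{2.14}$$

When $\mu_k>\alpha$, the second bound holds because $\beta_k>\alpha$.

Since $\xi_k$ is orthogonal to both $\eta_k$ and $u_{k+1}$, we have $2(1-\gamma_k)=\beta_k+\|u_{k+1}-\eta_k\|^2$. We claim that

$$2(1-\gamma_k)\ge2\zeta+\hat\mu_{k+1}-\hat\mu_k. \tag{2.15}$$

This is immediate if $\beta_k\ge3\alpha$. Otherwise (2.14) gives $\ell_k\le9/\tilde m$ and

$$\beta_k+\hat\mu_k\ge2\alpha\sqrt{1-\beta_k}\ge2\alpha(1-3\alpha).$$

Looking only at a row that attains $\mu_{k+1}$, we also find

$$\|u_{k+1}-\eta_k\|^2\ge\big(\max\{\sqrt{\hat\mu_{k+1}}-\sqrt{\ell_k},\,0\}\big)^2\ge\hat\mu_{k+1}-6\sqrt{\alpha/\tilde m}.$$

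Adding these bounds proves (2.15), and hence $\sum_{k<N}(1-\gamma_k)\ge N\zeta-\frac12$. The theorem follows from $\rho_k\le\Phi(\gamma_k)\le1-(1-\gamma_k)/\kappa^2$. □

We can now compare the convergence factors. Since $\beta_k\ge\tau_k$, Theorem 1 implies all four cases of (1.2), and is strictly stronger whenever $\vartheta<1$. Also, $\bar\gamma<\sqrt\theta$ for $0<\theta<1$. This is evident on the first branch of $\bar\gamma$, and on the second it follows from $1+\sqrt\theta>2/\sqrt3$. Thus

$$\Phi(\bar\gamma)<\Phi(\sqrt\theta),$$

so WAFBK_NU cannot sustain the worst-case rate of inexact steepest descent.

## 3 Worst-case examples

We test the upper bounds on systems whose iterates can be computed exactly. Let $\varrho_{\rm NU}(\kappa,\theta)$ be the supremum of $\limsup_N\|x_N-x_*\|^{1/N}$ for WAFBK_NU, taken over all systems (1.1) of any size with $\kappa(A)\le\kappa$ and all $x_0\in\mathcal R(A^T)$. Let $\varrho_{\rm R}(m,\kappa,\theta)$ be the corresponding supremum for WAFBK_R over systems with $m$ rows of equal norm.

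As in the standard examples for steepest descent [4], the error will alternate between two directions. Here the selection rule itself must produce the alternation. For rows of equal norm, each rule selects the residual entries whose modulus reaches some level, and the resulting set $\mathcal I(r)$ is unchanged when $r$ is scaled.

**Lemma 3.1.** Let $u_+,u_-\in\mathbb R^m$ be unit vectors that are constant on each set of a partition $\{\mathcal J_j\}$ of the rows. Let $\gamma=u_+^Tu_-\in[0,1)$ and $f_\pm=(u_+\pm u_-)/\|u_+\pm u_-\|$. Assume that:

(i) $\sum_{i\in\mathcal I(u_+)}u_+^{(i)}u_-^{(i)}=\sum_{i\in\mathcal I(u_-)}u_+^{(i)}u_-^{(i)}=0$;

(ii) there are numbers $L$ and $\lambda_j\in[1,\kappa^2]$ such that
$$(f_+^{(i)})^2+\kappa^2(f_-^{(i)})^2+\lambda_j(1-1/|\mathcal J_j|)=L\qquad\text{for all } j \text{ and } i\in\mathcal J_j.$$

Then there is a consistent system with full column rank, $m$ rows of equal norm and $\kappa(A)=\kappa$, for which the iteration from $x_0=0$ has $\rho_k=\Phi(\gamma)$ for every $k$.

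*Proof.* Let the columns of $W_j$ be an orthonormal basis of the vectors that are supported on $\mathcal J_j$ and have zero sum. Set

$$A=\big[\,f_+,\ \kappa f_-,\ \sqrt{\lambda_1}W_1,\ \sqrt{\lambda_2}W_2,\ \dots\big],\qquad b=u_+.$$

The columns of $A$ are orthogonal, so $\kappa(A)=\kappa$. By (ii), every row has squared norm $L$. The vectors

$$z_\pm=\sqrt{\tfrac{1+\gamma}2}\,e_1\pm\tfrac1\kappa\sqrt{\tfrac{1-\gamma}2}\,e_2$$

satisfy $Az_\pm=u_\pm$, and $z_0=z_+$.

The vector $\xi_0$ is constant on each $\mathcal J_j$, so $A^T\xi_0$ lies in the plane spanned by $e_1,e_2$. It is nonzero, and by (i) it is orthogonal to $z_-$. Hence $z_1$ is the projection of $z_+$ onto the line through $z_-$, namely $z_1=\Phi(\gamma)z_-$. The same argument applies with the signs exchanged, and induction completes the proof. □

### 3.1 Uniform and non-uniform weights

**Theorem 4.** For $\kappa>1$ and $0<\theta<1$,

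$$\Phi(\gamma_*)\le\varrho_{\rm NU}(\kappa,\theta)\le\Phi(\bar\gamma).$$

For $\kappa\ge4$ and $0<\theta\le1/2$,

$$\varrho_{\rm NU}(\kappa,\theta)=\Phi(\gamma_*).$$

Both statements also hold for WAFBK_U on the class of matrices with rows of equal norm.

*Proof.* The upper bounds follow from Theorem 2. For the lower bound, take $a$ from (2.10). Then $a^2+a+1\ge2/\theta$, so

$$p:=\frac{1-\theta}{\theta(a^2+a-1)}\in\big(0,\tfrac12\big],\qquad \theta\big(1+p(a^2+a-1)\big)=1.$$

Fix $s>a$ so close to $a$ that

$$1<\theta\big(1+p(s^2+s-1)\big)<s^2. \tag{3.1}$$

For large $m$, divide the rows into four sets of sizes

$$m_3=\lceil\sqrt m\,\rceil,\qquad m_1=m_2=\lfloor pm\rfloor-m_3,\qquad m_4=m-2m_1-m_3\ge m_3.$$

Put $y=\sqrt{sm_1/m_3}$. Let $\tilde u_+$ and $\tilde u_-$ take the values $(s,1,y,1)$ and $(1,s,-y,1)$ on these sets, and let $u_\pm$ be their normalizations.

The threshold for the squared entries of $\tilde u_\pm$ is $\theta\|\tilde u_\pm\|^2/m$. It tends to the middle term of (3.1), while $y\to\infty$. For large $m$, therefore,

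$$\mathcal I(u_+)=\mathcal J_1\cup\mathcal J_3,\qquad \mathcal I(u_-)=\mathcal J_2\cup\mathcal J_3.$$

Condition (i) of Lemma 3.1 holds because $m_1s-m_3y^2=0$. Moreover,

$$u_+^Tu_-\longrightarrow\frac{1+p(s-2)}{1+p(s^2+s-1)}\in(0,1). \tag{3.2}$$

Since $y^2/m\to0$, the entries of $f_\pm$ tend to zero uniformly. All four set sizes tend to infinity. Thus (ii) holds for large $m$ with $L=(1+\kappa^2)/2$, because the required values $\lambda_j$ tend to $L\in(1,\kappa^2)$.

As $s\downarrow a$, the limit in (3.2) tends to $\theta(1+p(a-2))$. On the first branch of $\gamma_*$ we have $p=1/2$, and this number is $\theta a/2=\gamma_*$. On the second branch we have $a=2+\sqrt5$ and $a^2+a-1=5a$, and the number is $1-2(1-\theta)/\sqrt5=\gamma_*$. Lemma 3.1 and the continuity of $\Phi$ give the lower bound. All these examples have rows of equal norm, so they apply to WAFBK_U as well. □

### 3.2 Residual and distance weights

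**Theorem 5.** Fix $\kappa\ge2$ and $0<\theta<1$. As $m\to\infty$,

$$\varrho_{\rm R}(m,\kappa,\theta)=1-\frac{1+O(m^{-1/4})}{\kappa^2}\sqrt{\frac{1-\theta}{\theta m}}.$$

The same holds for WAFBK_D on matrices with rows of equal norm.

*Proof.* Theorem 3 with $\tilde m=m$ gives the upper bound. For the lower bound, let $\beta=\beta(m)>0$ tend to zero, put $\delta^2=(1-\beta)/(m-2)$, and set

$$u_+=(\sqrt\beta,0,\delta,\dots,\delta)^T,\qquad u_-=(0,\sqrt\beta,\delta,\dots,\delta)^T. \tag{3.3}$$

Use the partition $\{1\},\{2\},\{3,\dots,m\}$. Condition (ii) of Lemma 3.1 holds for large $m$ with $L=\kappa^2/2+\beta/(4-2\beta)$, since then $\lambda_3\to\kappa^2/2\in(1,\kappa^2)$.

If the threshold for the squared entries exceeds $\delta^2$, only the entry $\sqrt\beta$ is selected, and (i) holds. In that case $\gamma=1-\beta$, and every step has

$$\rho_k=\Phi(1-\beta)=1-\beta/\kappa^2+O(\beta^2). \tag{3.4}$$

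For WAFBK_R the threshold is $\theta(\beta^2+(1-\beta)\delta^2)$. Choose

$$\beta=\sqrt{\frac{1-\theta}{\theta(m-2)}}+\frac1{m-2}.$$

Then $\theta\beta^2\ge(1-\theta+\theta\beta)/(m-2)>(1-\theta+\theta\beta)\delta^2$. The threshold therefore exceeds $\delta^2$, and (3.4) proves the lower bound. □

### 3.3 Role of the parameter θ

Put $\Lambda(\gamma)=(1+\gamma)/(1-\gamma)$. Then $\Phi(\gamma)$ is the steepest descent factor for the condition number $\Lambda(\gamma)\kappa^2$. For large $\kappa$, the number of iterations per digit is thus proportional to $\Lambda(\gamma)$. Table 1 evaluates the three bounds on this scale.

**Table 1.** Values of $\Lambda$ for WAFBK_NU. Bold entries give the exact worst case for $\kappa\ge4$.

| $\theta$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| Lower bound $\Lambda(\gamma_*)$ | **1.48** | **2.19** | **3.47** | 6.45 | 21.36 |
| General upper bound $\Lambda(\bar\gamma)$ | 1.56 | 2.30 | 3.62 | 6.70 | 22.09 |
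| Inexact steepest descent $\Lambda(\sqrt\theta)$ | 1.92 | 3.42 | 5.83 | 11.24 | 37.97 |

For $1/2<\theta<1$ the remaining gap is small. There $0<\bar\gamma-\gamma_*<0.015$, so for every $\kappa>1$,

$$\frac{1-\Phi(\bar\gamma)}{1-\Phi(\gamma_*)}=\frac{\sqrt{15}}4\cdot\frac{1+q\gamma_*}{1+q\bar\gamma}>0.95.$$

The restriction $\theta<1$ is needed for a factor independent of $m$. Let $\kappa\ge2$ and take $\beta=3/m$ in (3.3), so that $\delta^2<1/m$. At $\theta=1$ all four thresholds are at least $1/m$, and (3.4) gives $\rho_k=1-O(1/m)$ at every step.

The same example applies to FDBK, whose threshold here is $\frac12(\beta+1/m)$. With $\beta=3/(\theta m)$, it also applies to FGBK with the Euclidean norm and any fixed $\theta\in(0,1]$, whose threshold is $\theta\beta$. Neither method can therefore satisfy bounds of the order given in Theorems 2 and 3.

## 4 Conclusions

We have strengthened the convergence theorem of [8] for all four weights. For WAFBK_NU, we have determined the worst-case asymptotic factor exactly when $0<\theta\le1/2$ and $\kappa\ge4$.

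For rows of equal norm and fixed $0<\theta<1$ and $\kappa\ge2$, the worst-case number of iterations per digit is bounded independently of $m$ for WAFBK_U and WAFBK_NU. It has order $\sqrt m$ for WAFBK_R and WAFBK_D, and order at least $m$ for FDBK and Euclidean FGBK. This ordering of the four weights differs from the one suggested by (1.2).

We have not proved that $\varrho_{\rm NU}=\Phi(\gamma_*)$ when $\theta>1/2$ or $\kappa<4$; there Theorem 4 gives only two-sided bounds. The exact worst cases of the other three methods for rows of unequal norm also remain open.
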